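# Distributed monotone submodular maximization: the optimal privacy–performance trade-off under bounded curvature

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study agents on a connected graph that maximize a shared normalized, monotone submodular utility under a partition matroid, given a bound $c\in[0,1]$ on its curvature. An observer of all messages must not identify any selected policy with probability above $\gamma\in(0,1)$. We give a distributed $\gamma$-private algorithm whose expected utility is at least $(1-\varepsilon)\min\{\gamma,1-c/\mathrm e\}$ times the optimum, for any $\varepsilon>0$. No $\gamma$-private algorithm with polynomially many value queries improves this constant. The previous guarantee, due to Rezazadeh and Kia, is smaller for every $\gamma\in(0,1)$ and vanishes as the agents' budgets grow. More generally, we compare with the best random feasible set that contains each policy with probability at most $\theta$. We obtain the ratio $\min\{1-c/\mathrm e,\ c(1-(1-\gamma)^{1/\theta})+(1-c)\gamma/\theta\}$, up to a factor $1-\varepsilon$, and prove it optimal in the same sense whenever $1/\theta$ is an integer. One algorithm attains these ratios for all $\theta$ at once.**

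## I. Introduction

Let $\mathcal A$ be a set of $N$ agents that exchange messages in synchronous rounds over a connected undirected graph of diameter $d$. Agent $a$ owns a finite nonempty policy set $\mathcal P_a$ and has a budget $\kappa_a\in\mathbb Z_{\ge1}$. The policy sets are disjoint, and their union is $\mathcal P$. The team's problem is

$$\max_{\mathcal R\in\mathcal I}f(\mathcal R),\qquad \mathcal I=\{\mathcal R\subseteq\mathcal P:\ |\mathcal R\cap\mathcal P_a|\le\kappa_a\ \text{ for all }a\in\mathcal A\}.\tag{1}$$

Throughout, $f$ is monotone and submodular, $f(\emptyset)=0$, and the agents know a curvature bound $c\in[0,1]$, meaning that

$$f(\mathcal R\cup\{p\})-f(\mathcal R)\ge(1-c)f(\{p\})\qquad\text{for all }\mathcal R\subseteq\mathcal P,\ p\notin\mathcal R.\tag{2}$$

The choice $c=1$ is always valid. An agent may query $f$ on any set made of its own policies and policies it has heard of. We write $\mathcal R^\star$ for an optimizer of (1), $\bar{\mathcal R}_a$ for the final selection of agent $a$, and $\bar{\mathcal R}=\bigcup_a\bar{\mathcal R}_a$.

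Rezazadeh and Kia [1] asked that the messages should not give the selections away. We state their requirement as a conditional probability, and we give the observer more information than they do.

*Definition 1:* Let $\mathcal V_a$ consist of all messages, together with the random coins and final selections of all agents other than $a$. An algorithm is *$\gamma$-private* if, on every instance and for every $a\in\mathcal A$ and $p\in\mathcal P_a$,

$$\mathbb P[p\in\bar{\mathcal R}_a\mid\mathcal V_a]\le\gamma\quad\text{almost surely}.$$

The instance is fixed in this definition, so the observer may know $f$ and every policy set. The bound applies to the whole probability of selecting $p$, including any mass that the agent adds in secret.

Without privacy, the greedy algorithm has ratio $1/2$ for (1) [2], and the continuous greedy algorithm has ratio $1-1/\mathrm e$ [3]. Sviridenko, Vondrák and Ward [4] obtained $1-c/\mathrm e$, which is optimal for polynomially many queries. Distributed versions of the continuous greedy algorithm appear in [5], [6]. Online multi-agent algorithms reach $(1-\mathrm e^{-c})/c$ [7] and $1-c/\mathrm e$ [8].

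With privacy, the main theorem of [1] gives, after $T$ rounds and with a stated probability over gradient samples, the ratio

$$\Big(1-O\big(h\kappa^2d/T\big)\Big)\big(1-\mathrm e^{-h}\big),\qquad h=1-(1-\gamma)^{1/\kappa_{\max}},\tag{3}$$

where $\kappa=\sum_a\kappa_a$ and $\kappa_{\max}=\max_a\kappa_a$. Differentially private submodular maximization [9], [10] has a different aim, which is to protect the data that define $f$. Stochastic privacy [11] is closer: it caps unconditional selection probabilities in a centralized problem, with no observer of messages.

Known tools give two further baselines. Keeping each policy of the solution of [4] with probability $\gamma$ gives $\gamma(1-c/\mathrm e)$. The measured continuous greedy algorithm [12] has, at time $t\le1$, coordinates at most $1-\mathrm e^{-t}$ and ratio $1-\mathrm e^{-t}$, up to discretization. Stopping it early gives $\min\{\gamma,1-1/\mathrm e\}$, and we regard this centralized ratio as implicit in [12]. The first baseline pays for privacy and for computation one after the other. The second gains nothing from curvature. Neither guarantee improves when the instance has many good solutions among which to hide.

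To measure that last effect, define for $\theta\in(0,1]$

$$\mathsf{OPT}_\theta=\max\big\{\mathbb E[f(\mathcal O)]:\ \mathcal O\text{ is a random member of }\mathcal I,\ \ \mathbb P[p\in\mathcal O]\le\theta\text{ for all }p\big\}.$$

Thus $\mathsf{OPT}_1=f(\mathcal R^\star)$, and $\mathsf{OPT}_{1/k}=f(\mathcal R^\star)$ if (1) has $k$ disjoint optimizers. No $\gamma$-private algorithm has expected utility above $\mathsf{OPT}_\gamma$. We show that a distributed $\gamma$-private algorithm attains, up to a factor $1-\varepsilon$, the fraction

$$\rho_\theta=\min\Big\{1-\frac c{\mathrm e},\ \phi_\theta(\gamma)\Big\},\qquad \phi_\theta(\gamma)=c\big(1-(1-\gamma)^{1/\theta}\big)+(1-c)\frac\gamma\theta,\tag{4}$$

of $\mathsf{OPT}_\theta$. We also show that $\rho_\theta$ is optimal for polynomially many queries whenever $1/\theta$ is an integer. The case $\theta=1$ settles the trade-off studied in [1], with ratio $\rho_1=\min\{\gamma,1-c/\mathrm e\}$.

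We borrow several tools. The splitting of $f$ into a submodular and a linear part is from [4]. Exponentially weighted gradients come from non-oblivious search and the distorted greedy method [13]–[15]. Their use as rewards for an online linear learner follows [7], [14], [16]. The new step is Lemma 3.1. A policy that exceeds the privacy cap earns no reward, but it gets a head start on the path along which the other rewards are measured. The length of the head start is chosen so that capped and uncapped policies yield the same ratio.

## II. Notation

Let $n=|\mathcal P|$, $f_p=f(\{p\})$, $m_a=\max_{p\in\mathcal P_a}f_p$, and $\Delta_f(p|\mathcal R)=f(\mathcal R\cup\{p\})-f(\mathcal R)$. Vectors are bold, and $x_p$ is the entry of $\mathbf x$ at $p$. For $\mathbf x\in[0,1]^{\mathcal P}$, the random set $\mathcal R_{\mathbf x}$ contains each $p$ independently with probability $x_p$. The multilinear extension of $f$ is $F(\mathbf x)=\mathbb E[f(\mathcal R_{\mathbf x})]$, and $\partial_pF(\mathbf x)=\mathbb E[\Delta_f(p|\mathcal R_{\mathbf x}\setminus\{p\})]$. We put

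$$\nu=\min\{\kappa,\ \kappa_{\max}/(1-c)\},$$

with $\nu=\kappa$ when $c=1$. Computations use real arithmetic.

## III. Problem Reformulation

We replace (1) by a sequence of linear problems that separate across agents. Let

$$\ell_p=(1-c)f_p,\qquad g(\mathcal R)=f(\mathcal R)-\sum_{p\in\mathcal R}\ell_p.$$

By (2), $g$ is monotone and submodular. Its multilinear extension $G$ satisfies

$$F(\mathbf x)=G(\mathbf x)+\boldsymbol\ell\cdot\mathbf x,\qquad 0\le\partial_pG(\mathbf x)\le cf_p.\tag{5}$$

Fix $\gamma\in(0,1)$ and $\theta\in(0,1]$, and write $\rho=\rho_\theta$. Put $\psi(t)=c(1-\mathrm e^{-t})+(1-c)t$. Both $\phi_\theta$ and $\psi$ are continuous, strictly increasing and zero at $0$, and $\psi(1)=1-c/\mathrm e$. Hence there are unique $\bar\gamma\in(0,\gamma]$ and $s\in(0,1]$ with

$$\phi_\theta(\bar\gamma)=\rho=\psi(s).\tag{6}$$

Set $\sigma=-\theta^{-1}\ln(1-\bar\gamma)$ and $b=1-\mathrm e^{-\sigma}=1-(1-\bar\gamma)^{1/\theta}$. Then

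$$b\le\rho,\qquad s\le\sigma,\qquad s\le2\rho.\tag{7}$$

The first inequality follows from Bernoulli's inequality $b\le\bar\gamma/\theta$. The second holds because $\sigma\ge\bar\gamma/\theta$ gives $\psi(\sigma)\ge\rho$. The third holds because $\psi$ is concave and $\psi(1)\ge1/2$.

The agents will maintain a *share vector* $\mathbf y\ge\mathbf 0$, whose entries may exceed the cap. Call $p$ *heavy* if $y_p>\bar\gamma$ and *light* otherwise, and let $\mathcal H$ and $\mathcal L$ be the two classes. For $t\in[0,\sigma]$ define

$$z_p(t)=\begin{cases}1-\mathrm e^{-\theta t},&p\in\mathcal H,\\ \dfrac{y_p}{s}\max\{0,\ t-(\sigma-s)\},&p\in\mathcal L.\end{cases}\tag{8}$$

The path $\mathbf z$ starts at $\mathbf 0$, and only heavy policies move before time $\sigma-s$. It ends at the *belief vector* $\mathbf x=\mathbf z(\sigma)$, with $x_p=\min\{y_p,\bar\gamma\}$. The *reward vector* of $\mathbf y$ is

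$$w_p=\begin{cases}0,&p\in\mathcal H,\\ \ell_p+\dfrac1s\displaystyle\int_{\sigma-s}^{\sigma}\mathrm e^{t-\sigma}\,\partial_pG(\mathbf z(t))\,\mathrm dt,&p\in\mathcal L.\end{cases}\tag{9}$$

**Lemma 3.1 (Linearization under a cap)** *Let $\mathbf y\ge\mathbf 0$, with belief vector $\mathbf x$ and reward vector $\mathbf w$. Let $\mathcal O$ be any random subset of $\mathcal P$ whose marginals $u_p=\mathbb P[p\in\mathcal O]$ are at most $\theta$. Then*

$$F(\mathbf x)\ge\rho\,\mathbb E[f(\mathcal O)]-\mathbf w\cdot(s\mathbf u-\mathbf y),\qquad \mathbf w\cdot\mathbf y\le F(\mathbf x).\tag{10}$$

The proof is in the appendix. The reward is a discontinuous function of $\mathbf y$, so we do not look for a stationary point. It suffices to make $\mathbf w\cdot(s\mathbf u-\mathbf y)$ small on average, and each agent can do this for its own coordinates.

## IV. Distributed private policy selection

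In Algorithm 1, agent $a$ spreads the mass $s\kappa_a$ over $\mathcal P_a$ by multiplicative weights [17]. In each iteration it announces one time-stamped sample of its policies. The samples let every agent estimate its own entries of (9). The parameters $\gamma,\theta,c,d$, the step size $\eta$ and the number of iterations $K$ are common knowledge.

---

**Algorithm 1** Capped multiplicative weights, at agent $a$

1. For $p\in\mathcal P_a$, query $f_p$ and set $\omega_p=1$.
2. For $i=1,\dots,K$:
   - (a) For $p\in\mathcal P_a$, set $y^i_p=s\kappa_a\,\omega_p/\sum_{q\in\mathcal P_a}\omega_q$ and $x^i_p=\min\{y^i_p,\bar\gamma\}$. Form $z^i_p(\cdot)$ by (8).
   - (b) For $p\in\mathcal P_a$, draw $\xi_p$ uniformly from $(0,1)$. If $\xi_p\le x^i_p$, announce $p$ with the stamp $\tau_p=\min\{t:z^i_p(t)\ge\xi_p\}$.
   - (c) Flood the announcements of this iteration for $d$ rounds.
   - (d) Draw $t$ uniformly from $[\sigma-s,\sigma]$. Let $\mathcal B$ be the set of policies announced in this iteration with stamp at most $t$.
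   - (e) Set $\tilde w^i_p=0$ for heavy $p\in\mathcal P_a$. For light $p\in\mathcal P_a$, set
     $$\tilde w^i_p=\ell_p+\mathrm e^{t-\sigma}\big(\Delta_f(p|\mathcal B\setminus\{p\})-\ell_p\big).$$
   - (f) If $m_a>0$, multiply each $\omega_p$ by $\exp(\eta\tilde w^i_p/m_a)$.
3. One designated agent draws $I$ uniformly from $\{1,\dots,K\}$ and includes it in the last flood.
4. Apply Algorithm 2 to $(x^I_p)_{p\in\mathcal P_a}$.

---

Algorithm 2 is randomized pipage rounding [3], [18], carried out locally as in [6]. It uses fresh coins and sends no messages.

---

**Algorithm 2** Local rounding, at agent $a$

1. Raise the entries $x_p$, $p\in\mathcal P_a$, keeping each at most $\gamma$, until their sum is $\min\{\kappa_a,\gamma|\mathcal P_a|\}$.
2. While two entries $x_p,x_q$ are fractional, put $\delta_+=\min\{1-x_p,x_q\}$ and $\delta_-=\min\{x_p,1-x_q\}$. With probability $\delta_-/(\delta_++\delta_-)$, move mass $\delta_+$ from $q$ to $p$. Otherwise move mass $\delta_-$ from $p$ to $q$.
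3. If one fractional entry $x_p$ remains, set it to $1$ with probability $x_p$ and to $0$ otherwise.
4. Return $\bar{\mathcal R}_a=\{p\in\mathcal P_a:x_p=1\}$.

---

**Theorem 4.1 (Performance of Algorithm 1)** *Let $f$ be normalized, monotone and submodular, and let it satisfy (2). Let $\gamma,\varepsilon\in(0,1)$ and $\theta\in(0,1]$. Take $\eta=\varepsilon/2$ and a positive integer $K\ge8\nu\ln n/(\theta\varepsilon^2)$. Then $\bar{\mathcal R}\in\mathcal I$ and*

$$\mathbb E[f(\bar{\mathcal R})]\ge(1-\varepsilon)\,\rho_\theta\,\mathsf{OPT}_\theta.$$

*In particular, $\theta=1$ gives*

$$\mathbb E[f(\bar{\mathcal R})]\ge(1-\varepsilon)\min\{\gamma,\ 1-c/\mathrm e\}\,f(\mathcal R^\star).$$

*The algorithm uses $Kd$ rounds, and agent $a$ makes at most $(2K+1)|\mathcal P_a|$ queries. The team announces at most $\kappa$ policies per iteration in expectation.*

**Theorem 4.2 (Privacy of Algorithm 1)** *Algorithm 1 is $\gamma$-private. More strongly, every $\mathcal S\subseteq\mathcal P_a$ satisfies*

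$$\mathbb P[\mathcal S\subseteq\bar{\mathcal R}_a\mid\mathcal V_a]\le\gamma^{|\mathcal S|}\quad\text{almost surely}.$$

*If $\gamma|\mathcal P_a|\ge\kappa_a$, agent $a$ selects exactly $\kappa_a$ policies.*

Any $\gamma$-private algorithm has $\mathbb E|\bar{\mathcal R}_a|\le\gamma|\mathcal P_a|$, so the last condition is necessary for using the whole budget. The next theorem shows that both terms of (4) are needed.

**Theorem 4.3 (Optimality of the trade-off)** *Fix $c\in[0,1]$ and $\gamma\in(0,1)$.*

*(a) Let $\theta=1/k$ for an integer $k\ge1$. There is an instance satisfying (2) on which every $\gamma$-private algorithm, with any amount of computation and communication, has*

$$\mathbb E[f(\bar{\mathcal R})]\le\phi_\theta(\gamma)\,\mathsf{OPT}_\theta.$$

*(b) Fix $\theta\in(0,1]$ and $\delta\in(0,1/2)$. For every $N$ there is a family of instances satisfying (2), with $N$ agents, unit budgets and $n=O(N)$, with the following property. Every randomized algorithm that makes at most $Q$ queries in total, private or not, has on some instance of the family*

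$$\mathbb E[f(\bar{\mathcal R})]\le\frac{1-c/\mathrm e+(Q+1)2^{-\delta N}}{1-\delta}\,\mathsf{OPT}_\theta.$$

*Consequently, when $1/\theta$ is an integer, no $\gamma$-private algorithm with polynomially many queries guarantees a constant fraction of $\mathsf{OPT}_\theta$ larger than $\rho_\theta$.*

Part (b) adapts the oracle lower bounds of [4], [19] to our benchmark. Part (a) is where the observer matters. A coordinator with secret channels and unlimited computation could reach $(\gamma/\theta)\mathsf{OPT}_\theta$ for $\gamma\le\theta$, with all marginals at most $\gamma$. It would play an optimal random set with probability $\gamma/\theta$ and the empty set otherwise. Agents whose messages are observed cannot correlate their choices in this way, and $\phi_\theta(\gamma)<\gamma/\theta$ whenever $c>0$ and $\theta<1$.

The agents need not know which $\theta$ suits their instance.

**Corollary 4.4 (All benchmarks at once)** *Let $f,\gamma,\varepsilon$ be as in Theorem 4.1. There is a distributed $\gamma$-private algorithm with*

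$$\mathbb E[f(\bar{\mathcal R})]\ge(1-3\varepsilon)\sup_{\theta\in(0,1]}\rho_\theta\,\mathsf{OPT}_\theta.$$

*It uses $O\big(d+d\nu\ln n/(\gamma\varepsilon^2)\big)$ rounds and a number of queries polynomial in $n$, $\kappa$, $1/\gamma$ and $1/\varepsilon$.*

Since $\rho_\gamma=1-c/\mathrm e$, this algorithm is within a factor $(1-3\varepsilon)(1-c/\mathrm e)$ of the best $\gamma$-private algorithm on every instance. All proofs are in the appendix.

We now compare with (3). Since $h\le\gamma<1$, we have $1-\mathrm e^{-h}<\min\{\gamma,1-1/\mathrm e\}\le\rho_1$, so the improvement is strict for every $\gamma$ and $c$. The ratio $\rho_1$ does not depend on the budgets, whereas $h\to0$ as $\kappa_{\max}\to\infty$. Privacy costs nothing in the worst-case ratio exactly when $\gamma\ge1-c/\mathrm e$. Table I gives some values.

*Table I: Guaranteed fraction of $f(\mathcal R^\star)$ for $c=1/2$, ignoring discretization errors.*

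| Method | $\gamma=0.2$ | $\gamma=0.5$ | $\gamma=0.8$ |
|---|---|---|---|
| [1], $\kappa_{\max}=5$ | 0.043 | 0.121 | 0.241 |
| [1], $\kappa_{\max}=1$ | 0.181 | 0.393 | 0.551 |
| [4], then subsampling | 0.163 | 0.408 | 0.653 |
| [12], stopped early | 0.200 | 0.500 | 0.632 |
| Theorem 4.1, $\theta=1$ | 0.200 | 0.500 | 0.800 |
| Theorem 4.1, $\theta=1/4$, if there are four disjoint optimizers | 0.695 | 0.816 | 0.816 |

The round counts are not comparable in general. For relative error $\varepsilon$, the bound (3) asks for order $h\kappa^2d/\varepsilon$ rounds, and Theorem 4.1 with $\theta=1$ asks for order $\nu d\ln n/\varepsilon^2$. Our count is worse in $\varepsilon$ and lacks the factor $h$. It is at most linear in $\kappa$, and for fixed $c<1$ and $\kappa_{\max}$ it grows with the team only through $d$ and $\ln n$.

## V. Conclusion

For monotone submodular utilities with a known curvature bound $c$, the best ratio that a $\gamma$-private team can guarantee with polynomially many queries is $\min\{\gamma,1-c/\mathrm e\}$, up to an arbitrarily small loss. A distributed multiplicative weights algorithm attains it. The same method gives the ratio (4) against $\mathsf{OPT}_\theta$, which is optimal when $1/\theta$ is an integer. We have not determined the optimal ratio for all other $\theta$. Our guarantees on utility hold in expectation. As in [1], privacy concerns the final selections; it does not hide the policy sets or the utility.

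## VI. Appendix

*Proof of Lemma 3.1:* Since $g$ is monotone and submodular, any two sets $\mathcal O,\mathcal R$ satisfy

$$g(\mathcal O)\le g(\mathcal R)+\sum_{p\in\mathcal O\setminus\mathcal R}\Delta_g(p|\mathcal R).$$

Take $\mathcal R=\mathcal R_{\mathbf z}$ independent of $\mathcal O$. Taking expectations gives, for every $\mathbf z\in[0,1]^{\mathcal P}$,

$$\mathbb E[g(\mathcal O)]\le G(\mathbf z)+\sum_pu_p(1-z_p)\,\partial_pG(\mathbf z).\tag{11}$$

Along the path (8), for $t\ne\sigma-s$, it follows that

$$\frac{\mathrm d}{\mathrm dt}\Big[\mathrm e^{t-\sigma}G(\mathbf z(t))\Big]\ge\mathrm e^{t-\sigma}\Big(\mathbb E[g(\mathcal O)]+\sum_p\big[\dot z_p-u_p(1-z_p)\big]\,\partial_pG(\mathbf z(t))\Big).\tag{12}$$

We bound the summand of each policy $p$ using (5).

- If $p$ is heavy, then $\dot z_p=\theta(1-z_p)$ and $u_p\le\theta$, so the summand is nonnegative.
- If $p$ is light and $t<\sigma-s$, then $z_p=\dot z_p=0$, so the summand is at least $-cu_pf_p$.
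- If $p$ is light and $t>\sigma-s$, then $\dot z_p=y_p/s$, so the summand is at least $(y_p/s-u_p)\,\partial_pG(\mathbf z(t))$.

Put $W_{\mathcal H}=\sum_{p\in\mathcal H}u_pf_p$, $W_{\mathcal L}=\sum_{p\in\mathcal L}u_pf_p$ and $W=W_{\mathcal H}+W_{\mathcal L}$. Integrating (12) over $[0,\sigma]$, with $G(\mathbf 0)=0$ and (9), gives

$$G(\mathbf x)\ge b\,\mathbb E[g(\mathcal O)]-c(\mathrm e^{-s}-\mathrm e^{-\sigma})W_{\mathcal L}+\sum_{p\in\mathcal L}(y_p-su_p)(w_p-\ell_p).\tag{13}$$

For the linear part, a heavy policy has $x_p=\bar\gamma\ge(\bar\gamma/\theta)u_p$, and a light policy has $x_p=su_p+(y_p-su_p)$. Hence

$$\boldsymbol\ell\cdot\mathbf x\ge(1-c)\frac{\bar\gamma}{\theta}W_{\mathcal H}+(1-c)sW_{\mathcal L}+\sum_{p\in\mathcal L}(y_p-su_p)\ell_p.\tag{14}$$

Add (13) and (14). By (6), the coefficients of $W_{\mathcal H}$ and $W_{\mathcal L}$ coincide:

$$(1-c)\frac{\bar\gamma}{\theta}=\rho-cb,\qquad (1-c)s-c(\mathrm e^{-s}-\mathrm e^{-\sigma})=\psi(s)-cb=\rho-cb.$$

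Since $\mathbf w$ vanishes on $\mathcal H$ and $\mathbb E[g(\mathcal O)]=\mathbb E[f(\mathcal O)]-(1-c)W$, we obtain

$$F(\mathbf x)+\mathbf w\cdot(s\mathbf u-\mathbf y)\ge b\,\mathbb E[g(\mathcal O)]+(\rho-cb)W=b\,\mathbb E[f(\mathcal O)]+(\rho-b)W.$$

Subadditivity of $f$ gives $W\ge\mathbb E[f(\mathcal O)]$, and $\rho\ge b$ by (7). This proves the first inequality of (10).

For the second, all $\dot z_p$ and $\partial_pG$ are nonnegative, and $\mathrm e^{t-\sigma}\le1$. Therefore

$$\sum_{p\in\mathcal L}y_p(w_p-\ell_p)\le\int_0^\sigma\dot{\mathbf z}(t)\cdot\nabla G(\mathbf z(t))\,\mathrm dt=G(\mathbf x).$$

Adding $\sum_{p\in\mathcal L}y_p\ell_p\le\boldsymbol\ell\cdot\mathbf x$ completes the proof. ∎

The next lemma is standard [3], [18], and we include its short proof.

**Lemma 6.1 (Rounding)** *Suppose that $0\le x_p\le\gamma$ for all $p$ and $\sum_{p\in\mathcal P_a}x_p\le\kappa_a$ for all $a$. Let the agents run Algorithm 2 independently. Then $\bar{\mathcal R}\in\mathcal I$, $\mathbb E[f(\bar{\mathcal R})]\ge F(\mathbf x)$, and $\mathbb P[\mathcal S\subseteq\bar{\mathcal R}_a]\le\gamma^{|\mathcal S|}$ for all $\mathcal S\subseteq\mathcal P_a$. If $\gamma|\mathcal P_a|\ge\kappa_a$, then $|\bar{\mathcal R}_a|=\kappa_a$.*

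*Proof:* Step 1 does not decrease $F$, and it leaves all entries at most $\gamma$. Each pass of Step 2 preserves the agent's sum and makes at least one more entry integral. Step 3 rounds that sum to an adjacent integer, and it is not reached with a fractional entry if the sum is $\kappa_a$. This proves the claims on cardinality.

Each move in Steps 2 and 3 has mean zero. It either transfers mass between two coordinates or changes a single coordinate. The multilinear extension of any submodular function is convex in the first kind of direction, because its mixed second derivatives are nonpositive, and it is affine in the second. Its expectation therefore never decreases. Apply this to $f$, processing the agents one after another. Then apply it to the submodular function $\mathcal R\mapsto-\mathbb 1[\mathcal S\subseteq\mathcal R]$, whose extension is $-\prod_{p\in\mathcal S}x_p$. ∎

*Proof of Theorem 4.1:* Let $\mathbf w^i$ be the reward vector of $\mathbf y^i$, and condition on the iterations before $i$. A policy $q$ is announced with stamp at most $t$ exactly when $\xi_q\le z^i_q(t)$. So, given $t$, the set $\mathcal B$ has the law of $\mathcal R_{\mathbf z^i(t)}$. Averaging over $t$ and using (5) shows that

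$$\mathbb E[\tilde{\mathbf w}^i\mid\text{earlier iterations}]=\mathbf w^i.\tag{15}$$

For light $p$, the estimate $\tilde w^i_p$ is a convex combination of $\ell_p$ and a marginal gain of $p$. Hence $0\le\tilde w^i_p\le m_a$ for all $p\in\mathcal P_a$.

Fix an agent $a$ with $m_a>0$, and put $\pi^i_q=y^i_q/(s\kappa_a)$. For $r\in[0,1]$ and $\eta\le1$ we have $\mathrm e^{\eta r}\le1+\eta(1+\eta)r$. Thus iteration $i$ multiplies the agent's total weight by at most

$$\exp\Big(\frac{\eta(1+\eta)}{m_a}\sum_{q\in\mathcal P_a}\pi^i_q\tilde w^i_q\Big).$$

The initial total is at most $n$, and the final total is at least the final weight of any $p\in\mathcal P_a$. Taking logarithms gives

$$\sum_{i=1}^K\tilde w^i_p\le(1+\eta)\sum_{i=1}^K\sum_{q\in\mathcal P_a}\pi^i_q\tilde w^i_q+\frac{m_a\ln n}{\eta}.\tag{16}$$

This also holds when $m_a=0$, since all terms then vanish.

Let $\mathcal O$ attain $\mathsf{OPT}_\theta$, with marginals $\mathbf u$. Feasibility gives $\sum_{p\in\mathcal P_a}u_p\le\kappa_a$. Multiply (16) by $su_p$, and sum over $p\in\mathcal P_a$ and over $a$. With $\Lambda=\sum_a\kappa_am_a$, this yields

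$$\sum_i\tilde{\mathbf w}^i\cdot(s\mathbf u-\mathbf y^i)\le\eta\sum_i\tilde{\mathbf w}^i\cdot\mathbf y^i+\frac{s\Lambda\ln n}{\eta}.$$

The vector $\mathbf y^i$ is determined by the earlier iterations. So we may take expectations using (15) and apply both inequalities of (10). Since $I$ is uniform and independent of the iterates, the result is

$$(1+\eta)\,\mathbb E[F(\mathbf x^I)]\ge\rho\,\mathsf{OPT}_\theta-\frac{s\Lambda\ln n}{\eta K}.\tag{17}$$

We now bound $\Lambda$. Singletons are feasible, so $\Lambda\le\kappa f(\mathcal R^\star)$. The set formed by a best singleton of each agent is also feasible, and by (2) its value is at least $(1-c)\sum_am_a$. Hence $\Lambda\le\nu f(\mathcal R^\star)$. Playing $\mathcal R^\star$ with probability $\theta$, and the empty set otherwise, shows that $f(\mathcal R^\star)\le\mathsf{OPT}_\theta/\theta$. With $s\le2\rho$ from (7), inequality (17) gives

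$$\mathbb E[F(\mathbf x^I)]\ge\Big(1-\eta-\frac{2\nu\ln n}{\theta\eta K}\Big)\rho\,\mathsf{OPT}_\theta\ge(1-\varepsilon)\rho\,\mathsf{OPT}_\theta.\tag{18}$$

The entries of $\mathbf x^I$ are at most $\bar\gamma\le\gamma$, and those of agent $a$ sum to at most $s\kappa_a\le\kappa_a$. Lemma 6.1 now gives feasibility and the bound on $\mathbb E[f(\bar{\mathcal R})]$.

Each iteration takes $d$ rounds and at most two queries per policy. Its expected number of announced policies is $\sum_px^i_p\le\kappa$. ∎

*Proof of Theorem 4.2:* Let $\mathcal F_a$ be generated by all coins except those that agent $a$ uses in Algorithm 2. No message is sent once rounding begins, so both $\mathcal V_a$ and $\mathbf x^I$ are determined by $\mathcal F_a$. Lemma 6.1 gives $\mathbb P[\mathcal S\subseteq\bar{\mathcal R}_a\mid\mathcal F_a]\le\gamma^{|\mathcal S|}$. Taking the conditional expectation given $\mathcal V_a$ proves the bound. The claim on cardinality is part of Lemma 6.1. ∎

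*Proof of Theorem 4.3:* (a) Take $k$ agents, and give agent $a$ a single policy $p_a$ and budget one. Let

$$f(\mathcal R)=c\min\{1,|\mathcal R|\}+(1-c)|\mathcal R|.$$

This function is normalized, monotone and submodular, and it satisfies (2). A uniformly random singleton shows that $\mathsf{OPT}_{1/k}\ge1$.

Privacy gives $\mathbb E|\bar{\mathcal R}|\le k\gamma$. The event that none of $p_1,\dots,p_{a-1}$ is selected is determined by $\mathcal V_a$. Conditioning on these events in turn gives $\mathbb P[\bar{\mathcal R}=\emptyset]\ge(1-\gamma)^k$. Hence

$$\mathbb E[f(\bar{\mathcal R})]\le c\big(1-(1-\gamma)^k\big)+(1-c)k\gamma=\phi_{1/k}(\gamma).$$

The same bound holds if privacy is required only against an observer of the messages, provided the agents have independent coins and there are countably many possible transcripts. The coin sequences that produce a given transcript form a product set. The selections are therefore independent given the transcript, and again $\mathbb P[\bar{\mathcal R}=\emptyset]\ge(1-\gamma)^k$.

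(b) Let $k=\lceil1/\theta\rceil$ and $D=\lceil2\mathrm e\ln(1/\delta)/\delta\rceil$. Give each of the $N$ agents budget one and $k$ groups of $D$ policies. Choose one policy from every group, uniformly and independently, and call the resulting set $\mathcal Z$. Define

$$\chi(j)=\begin{cases}\mathrm e^{-j/N},&0\le j\le\delta N,\\ \mathrm e^{-\delta}\max\{0,\ 1+\delta-j/N\},&j>\delta N.\end{cases}$$

This function follows $\mathrm e^{-j/N}$ and then its tangent, cut off at zero. It is convex, nonincreasing and $(1/N)$-Lipschitz, and $0\le\chi(j)\le\mathrm e^{-j/N}$. Put

$$g_{\mathcal Z}(\mathcal R)=\min\Big\{1-\delta,\ 1-\mathrm e^{-|\mathcal R\setminus\mathcal Z|/N}\chi(|\mathcal R\cap\mathcal Z|)\Big\},\qquad f_{\mathcal Z}(\mathcal R)=c\,g_{\mathcal Z}(\mathcal R)+(1-c)\frac{|\mathcal R|}{N}.$$

Write $i=|\mathcal R\setminus\mathcal Z|$ and $j=|\mathcal R\cap\mathcal Z|$. Before truncation at $1-\delta$, the marginal gain in $g_{\mathcal Z}$ is $(1-\mathrm e^{-1/N})\mathrm e^{-i/N}\chi(j)$ for a policy outside $\mathcal Z$, and $\mathrm e^{-i/N}(\chi(j)-\chi(j+1))$ for a policy in $\mathcal Z$. Both lie in $[0,1/N]$ and are nonincreasing in $i$ and $j$. Truncation preserves monotonicity and submodularity. So $f_{\mathcal Z}$ is normalized, monotone and submodular, with marginal gains in $[(1-c)/N,1/N]$, and it satisfies (2). The same is true of $f_\emptyset$, defined by the same formula with $\mathcal Z=\emptyset$. The family consists of $f_\emptyset$ and all the $f_{\mathcal Z}$.

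Let every agent choose one of its $k$ policies in $\mathcal Z$ uniformly at random. The marginals are at most $1/k\le\theta$. Since $\chi(N)\le\delta$, this shows that $\mathsf{OPT}_\theta\ge1-\delta$ for $f_{\mathcal Z}$.

Now fix a set $\mathcal R$. If $|\mathcal R|\ge N\ln(1/\delta)$, then $g_{\mathcal Z}(\mathcal R)=g_\emptyset(\mathcal R)=1-\delta$. Otherwise, $|\mathcal R\cap\mathcal Z|$ is a sum of independent Bernoulli variables with mean $\mu=|\mathcal R|/D\le\delta N/(2\mathrm e)$, and the two functions agree on $\mathcal R$ unless this sum exceeds $\delta N$. The Chernoff bound gives, in both cases,

$$\mathbb P[f_{\mathcal Z}(\mathcal R)\ne f_\emptyset(\mathcal R)]\le2^{-\delta N},$$

because $(\mathrm e\mu/(\delta N))^{\delta N}\le2^{-\delta N}$ in the second case.

Fix the algorithm's coins and run it on $f_\emptyset$. Its queries and its output form at most $Q+1$ sets, none of which depends on $\mathcal Z$. With probability at least $1-(Q+1)2^{-\delta N}$, the functions $f_{\mathcal Z}$ and $f_\emptyset$ agree on all of them. The run on $f_{\mathcal Z}$ is then identical. Its output has at most $N$ policies, and so has value at most $c(1-1/\mathrm e)+1-c=1-c/\mathrm e$. In every case a feasible set has value at most $1$. Averaging over the coins and $\mathcal Z$, some $\mathcal Z$ satisfies

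$$\mathbb E[f_{\mathcal Z}(\bar{\mathcal R})]\le1-c/\mathrm e+(Q+1)2^{-\delta N}.$$

This proves (b). For the last assertion of the theorem, let $N\to\infty$ and then $\delta\to0$, and combine with (a). ∎

*Proof of Corollary 4.4:* Let $V=\sup_\theta\rho_\theta\mathsf{OPT}_\theta$. Then $V\ge\rho_1f(\mathcal R^\star)\ge\gamma f(\mathcal R^\star)/2$. Since $\rho_\gamma=1-c/\mathrm e$ and $\mathsf{OPT}_\theta$ is nondecreasing in $\theta$, the supremum may be taken over $\theta\in[\gamma,1]$.

Consider the numbers $\theta_j=(1-\varepsilon)^j$, $j\ge0$, that are at least $\gamma$. There are $J\le1+\varepsilon^{-1}\ln(1/\gamma)$ of them. Every $\theta\in[\gamma,1]$ satisfies $(1-\varepsilon)\theta_j<\theta\le\theta_j$ for one of them. As a function of $1/\theta$, the ratio $\rho_\theta$ is concave and vanishes at zero. Hence $\rho_{\theta_j}\ge(1-\varepsilon)\rho_\theta$, while $\mathsf{OPT}_{\theta_j}\ge\mathsf{OPT}_\theta$.

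Run Steps 1–3 of Algorithm 1 in parallel for all $\theta_j$, with $\eta=\varepsilon/2$ and the value of $K$ that Theorem 4.1 requires for $\theta=\gamma$. Let $\mathbf x^{(j)}$ be the resulting belief vectors. By (18),

$$\mathbb E\big[\max_jF(\mathbf x^{(j)})\big]\ge(1-\varepsilon)^2V.$$

In one further flood, the agents announce their parts of $M=\lceil16J\kappa/(\varepsilon\gamma)^2\rceil$ independent samples of each $\mathcal R_{\mathbf x^{(j)}}$. All agents then compute the same empirical means $\hat F_j$ of $f$. They choose the first index that maximizes $\hat F_j$, and apply Algorithm 2 to that vector.

Given the belief vectors, the Efron–Stein inequality bounds the variance of one sample by

$$\sum_px^{(j)}_p\big(1-x^{(j)}_p\big)f_p^2\le\kappa f(\mathcal R^\star)^2.$$

The expected loss from using the empirical means is therefore at most

$$2\,\mathbb E\Big[\max_j\big|\hat F_j-F(\mathbf x^{(j)})\big|\Big]\le2\sqrt{J\kappa/M}\;f(\mathcal R^\star)\le\frac{\varepsilon\gamma}{2}f(\mathcal R^\star)\le\varepsilon V.$$

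Lemma 6.1 gives $\mathbb E[f(\bar{\mathcal R})]\ge\big((1-\varepsilon)^2-\varepsilon\big)V\ge(1-3\varepsilon)V$. The algorithm takes $(K+1)d$ rounds, and its number of queries is polynomial as stated. Rounding again follows the last message and uses fresh coins, so the proof of Theorem 4.2 applies unchanged. ∎
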